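\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{intheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sw}{\textsc{Sw}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\Lp}{\textsc{Lp}}

\title{Auction Efficiency under Limited Independence\\ through Linear Programming Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known constant bounds on the price of anarchy (PoA) of simultaneous item-bidding auctions assume that valuations are mutually independent. Under arbitrary correlation the PoA is polynomial in the number of players. Yet the interim configuration LP, from which Nguyen derives such bounds by duality, depends only on the marginals of the prior. We ask how much independence an equilibrium needs in order to approximate this LP.

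For sub-additive valuations, pairwise independence is as good as mutual independence: the PoA of simultaneous first-price auctions is still exactly 2. For XOS valuations and $k$-wise independent priors, the fraction of the LP guaranteed at equilibrium is exactly $\sum_{r=1}^{2\lfloor k/2\rfloor}(-1)^{r+1}/r!$, and no allocation rule can guarantee more. For this class some loss persists against the true optimum: under pairwise independence the PoA is at least $8/5>e/(e-1)$. We also give constant bounds for second-price and sequential auctions. None of these bounds follows from smoothness alone, as for every $k$ there are smooth mechanisms with arbitrarily large PoA under $k$-wise independent priors.
\end{abstract}

\section{Introduction}

Selling each item in its own first-price auction is among the simplest ways to run a combinatorial auction. Its efficiency is measured by the price of anarchy (PoA), the worst ratio between the expected optimal welfare and the expected welfare of a Bayes-Nash equilibrium. Two extreme cases have been studied. If the valuations of the $n$ players are mutually independent, the PoA is at most $2$ for sub-additive valuations \cite{FFGL} and at most $e/(e-1)$ for XOS valuations \cite{ST13}, and both bounds are tight \cite{CKST}. If they are arbitrarily correlated, the PoA is $\Omega(n^{1/6})$ even for unit-demand players \cite{FFGL}.

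Nguyen \cite{Nguyen} rederived the bound of 2 by turning an equilibrium into a dual solution of an \emph{interim configuration LP}. That program involves only the marginal distribution of each player, and it bounds the optimal welfare under every prior with those marginals. Independence enters only through the dual solution. This suggests a question.

\begin{center}
\emph{How much independence does an equilibrium need in order to approximate the interim LP?}
\end{center}

We use the standard scale of $k$-wise independence. Its first level is a weak assumption: under a pairwise independent prior, the types of two players may determine those of all the others.

\subsection{A primal-dual approach}

The dual program has a variable for every type of every player, and a price for every item. An item has the same price for all types. In \cite{Nguyen} this price is proportional to the expected highest opposing bid, which under a product prior does not depend on the player's own type.

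Under pairwise independence it does depend on it. Knowing her type, a player learns nothing about any single opponent, but she may learn a lot about their maximum bid. Its conditional expectation can be nearly twice the expected revenue from the item, and the usual dual solution then gives a bound of 4.

We recover the loss in two steps. First, we charge a deviating player only for the bids with which she wins. Second, we observe that a player who conditions on her type sees a $(k-1)$-wise independent population, while the seller sees a $k$-wise independent one. The player's chance of winning and the seller's revenue are therefore controlled by two \emph{consecutive} Bonferroni inequalities, and the polynomial in the first is the derivative of the polynomial in the second. As a result, the payment of a suitable deviation is covered by the revenue with no loss.

\subsection{Overview of Results}

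\subsubsection{Simultaneous Item-Bidding Auctions}

\paragraph{Sub-additive valuations.}
The theorem of Feldman, Fu, Gravin and Lucier \cite{FFGL} holds with the same constant when only pairs of players are independent.

\begin{intheorem}
For sub-additive valuations and pairwise independent priors, the PoA of simultaneous first-price auctions is exactly $2$. The PoA of simultaneous second-price auctions is at most $4$ under weak no-overbidding.
\end{intheorem}

The first-price bound becomes $2\Lambda$ if every pair of types is at most $\Lambda$ times as likely as under independence.

\paragraph{XOS valuations.}
Here the amount of independence matters. For $k\ge2$ let
\[
\rho_k:=\sum_{r=1}^{2\lfloor k/2\rfloor}\frac{(-1)^{r+1}}{r!},
\qquad\text{so that}\qquad
\rho_2=\rho_3=\frac12,\quad \rho_4=\rho_5=\frac58,\quad \rho_6=\rho_7=\frac{91}{144}.
\]
For even $k$, this is the probability that a random permutation of $k$ elements has a fixed point. It is within $1/(k+1)!$ of $1-1/e$.

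\begin{intheorem}
For XOS valuations and $k$-wise independent priors, every equilibrium of a simultaneous first-price auction obtains a $\rho_k$ fraction of the interim LP. No allocation rule can guarantee a larger fraction, even for one item.
\end{intheorem}

Hence the PoA lies between $e/(e-1)$ and $1/\rho_k$. We show that the loss is not only an effect of the LP benchmark.

\begin{intheorem}
For XOS valuations and pairwise independent priors, the PoA of simultaneous first-price auctions is at least $8/5$. In particular, the bound $e/(e-1)\approx1.582$ for product priors fails.
\end{intheorem}

\subsubsection{Sequential Auctions}
In a sequential auction, bids depend on the history and need not be pairwise independent. Independence of pairs of types is still enough for a constant bound.

\begin{intheorem}
For pairwise independent priors, the PoA of sequential first-price auctions in matching markets is at most $4e/(e-1)$.
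\end{intheorem}

\subsubsection{Smooth Auctions}
One might expect these results to follow from a stronger form of the extension theorem for smooth auctions \cite{Rou15,ST13}. No such theorem exists.

\begin{intheorem}
For every $k$, there are $(1/3,0)$-smooth mechanisms with arbitrarily large PoA under $k$-wise independent priors.
\end{intheorem}

\subsection{Related works}

The Bayesian PoA of item bidding was introduced in \cite{CKS} and studied for first-price auctions in \cite{HKMN}. The works closest to ours are \cite{FFGL} and \cite{Nguyen}. From the former we take the idea of bidding an independent sample of the opposing prices. From the latter, which builds on the dual-fitting approach of Kulkarni and Mirrokni \cite{KM}, we take the interim LP and the pairing of its dual variables with utilities and prices. Our XOS deviation is adapted to the price distribution, as is the one of Christodoulou, Kov\'acs, Sgouritsa and Tang \cite{CKST}.

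Some PoA bounds hold under arbitrary correlation, because the deviations depend only on the deviator's own valuation. Examples are single-item first-price auctions \cite{ST13} and sponsored search \cite{GSP}. For item bidding, the polynomial lower bounds of \cite{BR,FFGL} rule this out. Fujii \cite{Fujii} finds a similar gap between product and arbitrary priors in valid utility games. Trivedi et al.\ \cite{Trivedi} study the single-item first-price auction when the prior is close to the product of its marginals. A $k$-wise independent prior can be very far from that product.

Limited independence has been studied for posted prices and prophet inequalities \cite{CGLW,AW} and for the revenue of truthful single-item auctions \cite{GW}. Those works also compare conditional and unconditional tails through low-order moments. We know of no earlier PoA bound for item bidding that is derived from limited independence. Extremal probabilities of unions under moment constraints are a classical subject \cite{Prekopa,BGP}, and the distribution in Theorem~\ref{thm:gap} is of the standard kind that makes a Bonferroni inequality tight.

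\subsection{Organization of Paper}
Section~\ref{sec:model} gives the model and the LP. Section~\ref{sec:simul} treats simultaneous auctions, Section~\ref{sec:seq} sequential auctions, and Section~\ref{sec:smooth} smoothness.

\section{Limited Independence and the Interim Program}\label{sec:model}

\paragraph{Model.}
There are $n\ge2$ players and $m$ items. Player $i$ has a private type $v_i$ from a finite set. The type determines a monotone valuation, also written $v_i$, with $v_i(\emptyset)=0$. Different types may have the same valuation. The type profile is drawn from a public prior with marginal probabilities $f_i(v_i)>0$. The prior is \emph{$k$-wise independent} if the types of any $k$ or fewer players are mutually independent.

A valuation is \emph{sub-additive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. It is \emph{XOS} if it is a maximum of non-negative additive functions.

In a simultaneous auction, player $i$ submits a bid $b_{ij}\ge0$ on every item $j$, and each item goes to a highest bidder. The winner pays her bid in the first-price format (S1A) and the second highest bid in the second-price format (S2A). Utility is value minus payment. Our upper bounds on the PoA hold for every tie-breaking rule.

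A strategy maps a type to a distribution over bid vectors, and players randomize independently. So if the prior is $k$-wise independent, the pairs $(v_i,b_i)$ are $k$-wise independent too. A strategy profile is a \emph{Bayes-Nash equilibrium} (BNE) if no type of any player can increase her conditional expected utility by submitting another bid vector. Given a strategy profile, write
\[
p_{ij}:=\max_{\ell\ne i}b_{\ell j},\qquad M_j:=\max_{\ell}b_{\ell j},\qquad R_j:=\E[M_j].
\]
Let $U_i(v_i)$ be the expected utility of player $i$ given her type. Let $\Sw$ be the expected welfare of the profile and $\Opt$ the expected optimal welfare. In a BNE of a first-price auction we have $U_i(v_i)\ge0$, since a player can bid zero. Hence the $R_j$ are finite and
\begin{equation}\label{eq:sw}
\Sw=\sum_i\E[U_i(v_i)]+\sum_jR_j .
\end{equation}
A BNE of a S2A is \emph{weakly no-overbidding} if $\sum_jR_j\le\Sw$. We place no restriction on deviations.

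\paragraph{Formulation.}
Let $z_{iS}(v_i)$ be the probability that player $i$ receives the set $S$ when her type is $v_i$. After eliminating redundant variables and rescaling the dual, the programs of \cite{Nguyen} are as follows.

\noindent
\begin{minipage}[t]{0.52\textwidth}
\begin{align*}
\max\ \sum_{i,v_i,S}f_i(v_i)\,v_i(S)\,&z_{iS}(v_i)\\
\sum_Sz_{iS}(v_i)&=1&&\forall i,v_i\\
\sum_{i,v_i}f_i(v_i)\sum_{S\ni j}z_{iS}(v_i)&\le1&&\forall j\\
z_{iS}(v_i)&\ge0&&\forall i,v_i,S
\end{align*}
\end{minipage}
\begin{minipage}[t]{0.46\textwidth}
\begin{align*}
\min\ \sum_{i,v_i}f_i(v_i)\alpha_i(v_i)&+\sum_j\beta_j\\
\alpha_i(v_i)+\sum_{j\in S}\beta_j&\ge v_i(S)&&\forall i,v_i,S\\
\beta_j&\ge0&&\forall j
\end{align*}
\end{minipage}

\medskip\noindent
Denote their common value by $\Lp$. The conditional distribution of each player's bundle in an optimal allocation is primal feasible. So $\Opt\le\Lp$ for every prior.

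\section{Simultaneous Item-Bidding Auctions}\label{sec:simul}

We use the Bonferroni inequalities. If the inclusion--exclusion formula for the probability that none of a family of events occurs is truncated after the intersections of $r$ events, the result is an upper bound for even $r$ and a lower bound for odd $r$. To \emph{thin} a family of events by $\theta\in[0,1]$ means to intersect each of them with a fresh independent event of probability $\theta$.

\subsection{Sub-Additive Valuations}

Call a prior \emph{$\Lambda$-bounded}, where $\Lambda\ge1$, if
\[
\Pr[v_i=a,\ v_\ell=a']\le\Lambda\,f_i(a)f_\ell(a')\qquad\text{for all }i\ne\ell\text{ and all types }a,a'.
\]
The $1$-bounded priors are exactly the pairwise independent ones.

\begin{lemma}\label{lem:pair}
Fix a $\Lambda$-bounded prior, a strategy profile, a player $i$, a type $v_i$ and an item $j$. Let $p$ and $p'$ be independent, each with the law of $p_{ij}$ conditioned on $v_i$. Then
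\[
\tfrac12\,\E[\max(p,p')]\le\Lambda R_j .
\]
\end{lemma}
\begin{proof}
Fix $t\ge0$ and put $g:=\Pr[p_{ij}>t\mid v_i]$. We claim that
\begin{equation}\label{eq:pair}
g-g^2/2\le\Lambda\Pr[M_j>t].
\end{equation}
We may assume $g>0$. For $\ell\ne i$ let $E_\ell$ be the event $b_{\ell j}>t$, and let $\mu:=\sum_{\ell\ne i}\Pr[E_\ell]$. Each bid depends only on the bidder's type and her own coins. Hence, for distinct $\ell,\ell'\neq i$,
\[
\Pr[E_\ell\mid v_i]\le\Lambda\Pr[E_\ell],\qquad
\Pr[E_\ell\cap E_{\ell'}]\le\Lambda\Pr[E_\ell]\Pr[E_{\ell'}].
\]
The first inequality and the union bound give $g\le\Lambda\mu$. Thin the events by $g/(\Lambda\mu)$. Their probabilities now sum to $g/\Lambda$, and the second inequality still holds. By the Bonferroni inequality of order two,
\[
\Pr[M_j>t]\ge\frac g\Lambda-\frac\Lambda2\Bigl(\frac g\Lambda\Bigr)^2,
\]
which is \eqref{eq:pair}. Since $\Pr[\max(p,p')>t]=2g-g^2$, integrating \eqref{eq:pair} over $t$ proves the lemma.
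\end{proof}

\begin{theorem}\label{thm:sub}
Suppose that valuations are sub-additive and the prior is $\Lambda$-bounded. Every BNE of a S1A satisfies $\Sw\ge\Lp/(2\Lambda)$. Every weakly no-overbidding BNE of a S2A satisfies $\Sw\ge\Lp/(2+2\Lambda)$.
\end{theorem}
\begin{proof}
Fix an equilibrium of either format.

\paragraph{Dual Variables.}
Set $\alpha_i(v_i):=2U_i(v_i)$ and $\beta_j:=2\Lambda R_j$.

\paragraph{Feasibility.}
Fix $i$, $v_i$, $S$ and $\epsilon>0$, and condition on $v_i$ throughout. Let $p=(p_{ij})_{j\in S}$ be the vector of highest opposing bids. Player $i$ deviates as follows. She draws an independent copy $p'$ of $p$ and an independent $\eta$ uniform on $[-\epsilon,\epsilon]$. She bids $\max(p'_j+\eta,0)$ on each $j\in S$, and zero elsewhere. Let
\[
W:=\{j\in S:\ p'_j+\eta>p_j\}.
\]
Almost surely $p'_j+\eta\ne p_j$ for all $j\in S$. So she wins every item of $W$, and her bid on any other item that she wins is zero.

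The map $(p,p',\eta)\mapsto(p',p,-\eta)$ preserves the joint law and almost surely exchanges $W$ with $S\setminus W$. This has two consequences. First, by sub-additivity,
\[
\E[v_i(W)]=\tfrac12\,\E[v_i(W)+v_i(S\setminus W)]\ge\tfrac12v_i(S).
\]
Second, $\max(p_j,p'_j)$ is invariant under the map. In both formats a winner pays at most her bid, so her expected payment for $j\in S$ is at most
\[
\E\bigl[\max(p_j,p'_j)\,\mathbf 1\{j\in W\}\bigr]+\epsilon
=\tfrac12\,\E[\max(p_j,p'_j)]+\epsilon\le\Lambda R_j+\epsilon,
\]
by Lemma~\ref{lem:pair}. The deviation is not profitable. Letting $\epsilon\to0$ gives
\[
U_i(v_i)\ge\tfrac12v_i(S)-\Lambda\sum_{j\in S}R_j,
\]
which is the dual constraint.

\paragraph{Bounding primal and dual.}
By weak duality, $\Lp\le2\sum_i\E[U_i(v_i)]+2\Lambda\sum_jR_j$. In a S1A this is at most $2\Lambda\,\Sw$, by \eqref{eq:sw} and $U_i\ge0$. In a S2A each of the two sums is at most $\Sw$.
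\end{proof}

\paragraph{Remark.}
By \cite[Theorem 4.1]{CKST}, the PoA of mixed equilibria of S1A with sub-additive valuations is at least 2 under full information. Deterministic types are independent, so the PoA under pairwise independence is exactly 2.

The parameter $\Lambda$ covers other natural priors. For example, if $n$ known valuations are assigned to the players by a uniformly random permutation, then $\Lambda=n/(n-1)$ and the PoA of the S1A is at most $2n/(n-1)$.

\subsection{XOS Valuations}

Let $T_r(x):=\sum_{s=0}^r(-x)^s/s!$, and let $k\ge2$ be even. Grouping consecutive terms in pairs shows that $T_{k-1}>0$ on $[0,1)$. Since $T_k'=-T_{k-1}$, the polynomial $T_k$ decreases strictly on $[0,1]$, from $1$ to $1-\rho_k$.

The next lemma turns what the seller sees into a guarantee for each type of each player.

\begin{lemma}\label{lem:kwise}
Let $k\ge2$ be even. Fix a $k$-wise independent prior and a strategy profile, and let $x\in[0,1)$ and $t\ge0$. If $\Pr[M_j\le t]\ge T_k(x)$, then for all $i$ and $v_i$,
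\[
\Pr[p_{ij}\le t\mid v_i]\ge T_{k-1}(x).
\]
\end{lemma}
\begin{proof}
For a vector $a$ with entries in $[0,1]$, let $|a|$ be the sum of its entries and $e_s(a)$ its $s$-th elementary symmetric polynomial. Put $B_r(a):=\sum_{s=0}^r(-1)^se_s(a)$. This is the Bonferroni bound of order $r$ for $r$-wise independent events with probabilities $a$. Applying it to independent events shows that $B_r(a)\ge0$ for even $r$.

We first show that
\begin{equation}\label{eq:split}
B_k(a)\le T_k(|a|).
\end{equation}
Split an entry $c+c'$ of $a$ into two entries $c,c'\ge0$, and let $a'$ consist of the remaining entries. The identity $(1-cz)(1-c'z)=1-(c+c')z+cc'z^2$ shows that $B_k$ increases by $cc'B_{k-2}(a')\ge0$. If all entries are halved repeatedly in this way, $e_s$ tends to $|a|^s/s!$. This proves \eqref{eq:split}.

Now let $a_\ell:=\Pr[b_{\ell j}>t]$ for $\ell\ne i$. By hypothesis, $\Pr[p_{ij}\le t]\ge T_k(x)$. Suppose that $|a|>x$. Thin the events $\{b_{\ell j}>t\}$ so that their probabilities sum to $x':=\min(|a|,1)>x$. They remain $k$-wise independent, so the Bonferroni inequality and \eqref{eq:split} give $\Pr[p_{ij}\le t]\le T_k(x')<T_k(x)$. This is a contradiction, and hence $|a|\le x$. We thus have
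\[
e_k(a)\le\frac{|a|^k}{k!}\le\frac{x^k}{k!},\qquad B_k(a)\ge\Pr[p_{ij}\le t]\ge T_k(x).
\]
Conditioned on $v_i$, the events $\{b_{\ell j}>t\}$, $\ell\neq i$, keep their probabilities and are $(k-1)$-wise independent. As $k-1$ is odd,
\[
\Pr[p_{ij}\le t\mid v_i]\ge B_{k-1}(a)=B_k(a)-e_k(a)\ge T_k(x)-\frac{x^k}{k!}=T_{k-1}(x).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:xos}
Suppose that valuations are XOS and the prior is $k$-wise independent, where $k\ge2$. Every BNE of a S1A satisfies $\Sw\ge\rho_k\Lp$.
\end{theorem}
\begin{proof}
We may assume that $k$ is even, since $\rho_k=\rho_{k-1}$ for odd $k$. Put $H:=1-T_k$. Then $H$ maps $[0,1]$ increasingly onto $[0,\rho_k]$, and $H'=T_{k-1}$.

\paragraph{Dual Variables.}
Set $\alpha_i(v_i):=U_i(v_i)/\rho_k$ and $\beta_j:=R_j/\rho_k$.

\paragraph{Feasibility.}
For $y\in(0,1)$ let $\tau_j(y):=\min\{t\ge0:\Pr[M_j>t]\le y\}$. Then $\int_0^1\tau_j(y)\,dy=R_j$.

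Fix $i$, $v_i$, $S$ and $\epsilon>0$. As $v_i$ is XOS, there are weights $w_j\ge0$ with $\sum_{j\in S}w_j=v_i(S)$ and $v_i(X)\ge\sum_{j\in X\cap S}w_j$ for all $X$. Player $i$ draws $x$ uniformly from $(0,1)$ and computes
\[
t_j(x):=\tau_j(H(x))+\epsilon .
\]
She bids $t_j(x)$ on each $j\in S$ with $t_j(x)\le w_j$, and zero on all other items.

We have $\Pr[M_j\le\tau_j(H(x))]\ge T_k(x)$. So by Lemma~\ref{lem:kwise}, the bid $t_j(x)$ wins with conditional probability at least $H'(x)$. The deviation is not profitable, hence
\begin{align*}
U_i(v_i)&\ge\sum_{j\in S}\int_0^1\bigl(w_j-t_j(x)\bigr)^+H'(x)\,dx\\
&\ge\sum_{j\in S}\int_0^{\rho_k}\bigl(w_j-\tau_j(y)-\epsilon\bigr)\,dy
\ \ge\ \rho_kv_i(S)-\sum_{j\in S}R_j-m\epsilon .
\end{align*}
Letting $\epsilon\to0$ gives the dual constraint.

\paragraph{Bounding primal and dual.}
By \eqref{eq:sw}, the dual objective equals $\Sw/\rho_k$.
\end{proof}

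The constant cannot be improved, even by a planner who sees all types.

\begin{theorem}\label{thm:gap}
For every $k\ge2$ and $\epsilon>0$, there is a single-item first-price auction with a $k$-wise independent prior which has a BNE and satisfies $\Opt\le(\rho_k+\epsilon)\Lp$.
\end{theorem}
\begin{proof}
It suffices to take $k$ even and to construct a $(k+1)$-wise independent prior. Let $n\ge k+2$, and put $c_s:=n^{-s}-n^{-k-1}$ for $0\le s\le k$. For $J\subseteq[n]$ with $|J|=r\le k$, define
\[
w(J):=\sum_{s=r}^k(-1)^{s-r}\binom{n-r}{s-r}c_s .
\]
Since $0<c_{s+1}<c_s/n$ for $s<k$, the terms decrease strictly in absolute value, so $w(J)>0$. Put $w([n]):=n^{-k-1}$, and $w(J):=0$ for all other sets. By M\"obius inversion,
\[
\sum_{J\supseteq I}w(J)=n^{-|I|}\qquad\text{whenever }|I|\le k+1 .
\]
Thus $w$ is a probability distribution. Draw $J$ from it, and give value 1 to the players in $J$ and value 0 to the others. The values are $(k+1)$-wise independent, and each equals 1 with probability $1/n$. Serving every type of value 1 is feasible in the primal, so $\Lp=1$. On the other hand, as $n\to\infty$,
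\[
\Opt=1-w(\emptyset)\longrightarrow1-T_k(1)=\rho_k .
\]

For an equilibrium, let $q(y):=\E[y^{|J|-1}\mid i\in J]$. This is positive and strictly increasing on $[0,1]$. A player of value 0 bids 0. A player of value 1 draws $y$ uniformly from $[0,1]$ and bids $1-q(0)/q(y)$. For $y>0$ this bid wins with probability $q(y)$ and yields utility $q(0)$. Neither the bid 0 nor a bid above $1-q(0)$ yields more.
\end{proof}

\subsection{A Separation from Product Priors}

The equilibrium just constructed is efficient, so it says nothing about the ratio to $\Opt$. We now show that for XOS valuations this ratio also gets worse.

In the construction, each player has one set of items on which she bids and two alternative sets. One of the alternatives is hers in a near-optimal allocation, and the other is a decoy. She cannot tell which is which. The first is cheap enough that she would prefer it, but the decoy is expensive enough to deter her.

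\begin{theorem}\label{thm:sep}
For every $\epsilon>0$, there is a S1A with XOS valuations, a pairwise independent prior and a BNE such that $\Sw\le(5/8+\epsilon)\Opt$.
\end{theorem}
\begin{proof}
We choose, in this order, a small $\delta\in(0,1/2)$, a large integer $L$, a small $\gamma>0$, a large $n$ and a large $m$.

\paragraph{One item.}
An item will be \emph{active} for $N$ players, \emph{good} for $K$ players and a \emph{decoy} for $D$ players. Given a law of $(N,K,D)$, define for $y\in[0,1]$
\begin{gather*}
q(y):=\E[Ny^{N-1}],\qquad Q^+(y):=\E[Ky^N],\qquad Q^-(y):=\E[Dy^N],\\
s:=\tfrac12(Q^++Q^-),\qquad u:=q(0),\qquad t(y):=\delta+1-u/q(y).
\end{gather*}
We need the following inequalities on $[0,1]$:
\begin{equation}\label{eq:need}
s\ge\frac14,\qquad(1-t)s\le u-\frac\delta4,\qquad\max(Q^+,Q^-)-2ts\le u-\frac\delta4 .
\end{equation}

Start from the following law $\nu$. The pair $(N,D)$ is a uniformly random entry of the list
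\[
(0,0),\ (0,0),\ (1,0),\ (3,0),\ (0,2),\ (1,2),\ (1,2),\ (2,2).
\]
Independently, $K$ equals $0$ with probability $1/L$, equals $L$ with probability $1/(L(L-1))$, and equals $1$ otherwise. The three means are all 1. So are the six second factorial moments, that is, the expectations of $N(N-1)$, $K(K-1)$, $D(D-1)$, $NK$, $ND$ and $KD$. Under $\nu$ we have $u=3/8$ and
\[
q=\frac{3+2y+3y^2}8,\qquad Q^+=\frac{3+3y+y^2+y^3}8,\qquad Q^-=\frac{2+4y+2y^2}8 .
\]
In particular $s\ge5/16$. Expanding gives
\[
q-s=\frac{(1-y)^3}{16},\qquad Q^+-Q^-=\frac{(1-y)^2(1+y)}8,\qquad
qQ^--u(2s-q)=\frac{y+20y^2+13y^3+6y^4}{64},
\]
and all three are non-negative on $[0,1]$. Therefore $Q^+\ge Q^-$ and
\[
(1-t)s=\frac{us}q-\delta s\le u-\frac{5\delta}{16},\qquad
Q^+-2ts=\frac{2us}q-Q^--2\delta s\le u-\frac{5\delta}8 .
\]
So $\nu$ satisfies \eqref{eq:need} with slack.

\paragraph{Finitely many players.}
Let $\nu_n$ be the law of the three counts when each of $n$ players independently takes one of the three roles, each with probability $1/n$, or no role. Its means are 1 and its second factorial moments are $1-1/n$.

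The monomials of degree at most two are linearly independent on $\{0,1,2\}^3$. So there is a fixed signed measure $\chi$ on this grid with total mass 0, first moments 0 and all six second factorial moments equal to $-1$. Put
\[
\nu':=(1-\gamma)\nu+\gamma\nu_n+\frac{1-\gamma}n\,\chi .
\]
As $n\to\infty$, the law $\nu_n$ tends to a product of Poisson laws, which is positive on the grid. So for large $n$, $\nu'$ is a probability distribution supported on $N+K+D\le n$. Its means are 1 and its second factorial moments are $1-1/n$.

From now on $q,Q^\pm,s,u,t$ refer to $\nu'$. They differ from their values under $\nu$ by $O(\gamma+1/n)$, uniformly in $y$. Hence \eqref{eq:need} holds and $u>\delta/4$. Moreover $q$ and $t$ are strictly increasing, and $t(0)=\delta$.

Draw $(N,K,D)$ from $\nu'$ and give the roles to uniformly random disjoint sets of players of these sizes. A given player has a given role with probability $1/n$. Two given players have a given pair of roles with probability $(1-1/n)/(n(n-1))=1/n^2$. So the roles are pairwise independent.

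\paragraph{The instance.}
Draw roles in this way, independently for each of $m$ items, and draw an independent uniform index $h\in\{1,2\}$. The type of a player is the triple $(A_0,A_1,A_2)$, where $A_0$ is her set of active items, $A_h$ her set of good items and $A_{3-h}$ her set of decoys. Given $h$, the types of any two players are independent, and their laws do not depend on $h$. Hence the prior is pairwise independent, and each single type is independent of $h$.

Call a type \emph{balanced} if all three sets have size within $m^{2/3}$ of $m/n$. A balanced type has the valuation
\[
v(S)=\max\bigl\{(1+\delta)|S\cap A_0|,\ |S\cap A_1|,\ |S\cap A_2|\bigr\}.
\]
Any other type has the valuation $(1+\delta)|S\cap A_0|$. Add two extra players with the known valuation $\delta|S|$. Ties are broken in favour of the $n$ main players.

The extra players bid $\delta$ on every item. A main player bids $t(y)$ on each item of $A_0$, with $y$ uniform on $[0,1]$ and independent across items. She bids zero on all other items.

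\paragraph{Equilibrium.}
An extra player faces the other's bid of $\delta$ and cannot gain. Fix a main player and her type. Bids below $\delta$ lose, and bids above $t(1)$ do no better than $t(1)$. So it suffices to consider deviations in which every positive bid has the form $t(y)$ and is placed on $A_0\cup A_1\cup A_2$.

Given her type and $h$, the outcomes on different items are independent. Conditioning on her role in an item biases the law of $(N,K,D)$ by the count of that role. So the bid $t(y)$ wins an active item with probability $q(y)$, a good item with probability $Q^+(y)$, and a decoy with probability $Q^-(y)$. Since $(1+\delta-t(y))q(y)=u$ for all $y$, the prescribed strategy yields $u|A_0|$. It is optimal among bids supported on $A_0$, which settles the unbalanced types.

Consider a balanced type and a deviation. For $c\in\{0,1,2\}$, let $X_c$ be the value of the won set under the additive function associated with $A_c$. Let $\xi_{c,h}:=\E[X_c\mid h]$, and let $\pi_c$ be the expected payment on $A_c$. The number $\xi_0:=\xi_{0,h}$ does not depend on $h$, and $\xi_0-\pi_0\le u|A_0|$. On $A_1\cup A_2$, the bid $t(y)$ has expected cost $t(y)s(y)$. Summing \eqref{eq:need} over items gives, for $c,h\in\{1,2\}$,
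\begin{equation}\label{eq:clause}
\frac{\xi_{c,1}+\xi_{c,2}}2-\pi_c\le\Bigl(u-\frac\delta4\Bigr)|A_c|,\qquad
\xi_{c,h}-2\pi_c\le\Bigl(u-\frac\delta4\Bigr)|A_c| .
\end{equation}
We may assume that some bid on $A_1\cup A_2$ is positive, so that $\pi_1+\pi_2\ge\delta/4$. There are two cases.

\begin{description}
\item[Case 1:] $\xi_0\ge\xi_{c,h}+m^{2/3}$ for all $c,h\in\{1,2\}$.
Given $h$, the difference $X_c-X_0$ is a sum of at most $m$ independent terms, each with range of length at most 2. By Hoeffding's inequality, $\Pr[X_c>X_0]\le\exp(-m^{1/3}/2)$. So for large $m$,
\[
\E\bigl[\max_cX_c\bigr]\le\xi_0+2m\exp(-m^{1/3}/2)<\xi_0+\delta/4 .
\]
The utility is therefore at most $\xi_0-\pi_0\le u|A_0|$.

\item[Case 2:] Case 1 fails.
Then there are $c_1,c_2\in\{0,1,2\}$, not both zero, with $\xi_{c_h,h}\ge\max_c\xi_{c,h}-m^{2/3}$ for $h=1,2$. Each $X_c$ has conditional variance at most $m$, so
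\[
\E\bigl[\max_cX_c\bigr]\le\tfrac12(\xi_{c_1,1}+\xi_{c_2,2})+O(m^{2/3}).
\]
If $c_1=c_2$, subtract $\pi_{c_1}$ and use the first inequality in \eqref{eq:clause}. If $c_1\ne c_2$, subtract $\pi_{c_1}+\pi_{c_2}$ and use the second one, together with $\xi_0-2\pi_0\le u|A_0|$ when one index is zero. Either way the utility is at most $(u-\delta/8)m/n+O(m^{2/3})$. For large $m$ this is less than $u|A_0|$.
\end{description}
Hence the profile is a BNE.

\paragraph{Bounding the welfare.}
In equilibrium, an item contributes $1+\delta$ if $N\ge1$ and $\delta$ otherwise. Thus
\[
\Sw/m=\delta+\Pr[N\ge1]=5/8+\delta+O(\gamma+1/n).
\]
With probability tending to 1 as $m\to\infty$, all types are balanced. In that event, give each item with $K\ge1$ to a player for whom it is good. Each such item contributes at least 1, so
\[
\Opt/m\ge\Pr[K\ge1]-o(1)\ge1-1/L-O(\gamma+1/n)-o(1).
\]
The theorem follows.
\end{proof}

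\section{Sequential First Price Auctions in Matching Markets}\label{sec:seq}

\paragraph{Model.}
Valuations are unit-demand, that is, $v_i(S)=\max_{j\in S}v_{ij}$. Items are sold one at a time by first-price auctions, in a fixed order. After each round, any information about the bids so far may be announced. We consider BNE of the extensive game, which include the perfect Bayesian equilibria. We define $M_j$ and $R_j$ from the bids made in equilibrium, and \eqref{eq:sw} still holds.

For product priors, Syrgkanis and Tardos \cite{ST12} prove the bound $2e/(e-1)$, and a bound of 2 is stated in \cite{Nguyen}. We rely on neither result, but we use the deviation of \cite{ST12}. Since bids depend on the history, Lemmas~\ref{lem:pair} and~\ref{lem:kwise} do not apply. We apply pairwise independence to the primal solution instead.

\begin{theorem}\label{thm:seq}
If the prior is pairwise independent, every BNE satisfies $\Sw\ge\frac14(1-1/e)\Lp$.
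\end{theorem}
\begin{proof}
Put $c:=1-1/e$. In an optimal primal solution, replace every non-empty set by its best item. This gives numbers $x_{ij}(v_i)\ge0$ with
\[
\sum_jx_{ij}(v_i)\le1,\qquad\sum_i\E[x_{ij}(v_i)]\le1,\qquad\sum_{i,j}\E[x_{ij}(v_i)v_{ij}]=\Lp .
\]

\paragraph{Deviation.}
Fix $i$, $v_i$ and $j$ with $v_{ij}>0$. Player $i$ follows her strategy before round $j$. In round $j$ she draws a bid $t$ with density $1/(v_{ij}-t)$ on $[0,cv_{ij}]$, and afterwards she bids zero.

The history before round $j$ is unchanged. So the opposing bids in that round are at most $M_j$, and her earlier payments are at most her total equilibrium payment. Averaged over $t$, her value minus her payment in round $j$ is at least $(cv_{ij}-M_j)^+$. Let $V_i(v_i)$ be her expected value in equilibrium, which is her expected utility plus her expected payment. The equilibrium condition gives
\begin{equation}\label{eq:seq}
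V_i(v_i)\ge\E\bigl[(cv_{ij}-M_j)^+\mid v_i\bigr].
\end{equation}
This inequality is trivial when $v_{ij}=0$.

\paragraph{Bounding the welfare.}
Define
\[
\theta_{ij}:=\Bigl(1+\sum_{\ell\ne i}x_{\ell j}(v_\ell)\Bigr)^{-1}\in(0,1].
\]
Since $x_{ij}(v_i)\le1$, we have $\sum_ix_{ij}(v_i)\theta_{ij}\le1$ for every type profile. By pairwise independence, the sum over $\ell\neq i$ has expectation at most 1 given $v_i$. So Jensen's inequality gives $\E[\theta_{ij}\mid v_i]\ge1/2$. Multiply \eqref{eq:seq} by $x_{ij}(v_i)$, sum over $i$ and $j$, and take expectations:
\[
\Sw\ge\sum_{i,j}\E\bigl[x_{ij}(v_i)\,\theta_{ij}\,(cv_{ij}-M_j)\bigr]\ge\frac c2\,\Lp-\sum_jR_j\ge\frac c2\,\Lp-\Sw .\qedhere
\]
\end{proof}

\section{Smooth Auctions under Limited Independence}\label{sec:smooth}

\paragraph{Model.}
A mechanism without payments is \emph{$(\lambda,0)$-smooth} if for every type profile $\bm v$ there are actions $a_1^*(\bm v),\dots,a_n^*(\bm v)$ such that, for every action profile $\bm a$,
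\[
\sum_iu_i\bigl(a_i^*(\bm v),\bm a_{-i};v_i\bigr)\ge\lambda\,\Opt(\bm v).
\]
Here $u_i$ is the utility of player $i$ and $\Opt(\bm v)$ is the optimal welfare for $\bm v$. Such a mechanism has PoA at most $1/\lambda$ under every product prior \cite{Rou15,ST13}. The following construction is modelled on Shamir's secret sharing \cite{Shamir}.

\begin{theorem}\label{thm:smooth}
For every $k\ge2$ and every prime $P>3k$, there is a $(1/3,0)$-smooth mechanism with $3k$ players and no payments which has a BNE with $\Sw=\Opt/P$ under a $k$-wise independent prior.
\end{theorem}
\begin{proof}
Let $n:=3k$, and view the players $1,\dots,n$ as distinct non-zero elements of the field $\mathbb F_P$. All polynomials below are over $\mathbb F_P$ and have degree less than $k$.

Each player has her own $P$ goods, indexed by $\mathbb F_P$. Her type is some $v_i\in\mathbb F_P$. She has value 1 if she receives her good $v_i$, and value 0 otherwise. Thus $\Opt(\bm v)=n$ for all $\bm v$.

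An action consists of a report $r_i\in\mathbb F_P$ and a guess $g_i\in\mathbb F_P$. Suppose that some polynomial $\phi$ satisfies $\phi(\ell)=r_\ell$ for all $\ell\ne i$, and that $g_i\ne\phi(0)$. Then player $i$ receives all her goods except $\phi(i)$. In every other case she receives all her goods. The polynomial is unique when it exists, as $n-1\ge k$.

\paragraph{Smoothness.}
Given $\bm v$, let $\psi$ be a polynomial that satisfies $\psi(i)=v_i$ for as many players as possible. Let $a_i^*(\bm v)$ report 0 and guess $\psi(0)$.

Fix $\bm a$. If the deviation of player $i$ yields utility 0, then the other reports lie on a polynomial $\phi_i\ne\psi$ with $\phi_i(i)=v_i$. Any two of these polynomials agree at $n-2\ge k$ points, so they all equal a single $\phi$. Now $\phi$ and $\psi$ agree at fewer than $k$ points, so their numbers of agreements with $\bm v$ sum to less than $n+k$. By the choice of $\psi$, the polynomial $\phi$ agrees with $\bm v$ at fewer than $(n+k)/2=2n/3$ points. Hence at least $n/3$ deviations yield utility 1.

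\paragraph{Price of Anarchy.}
Draw a uniformly random polynomial $\phi$ and let $v_i:=\phi(i)$. The types are $k$-wise independent. Let every player report her type and guess 0. Whatever player $i$ reports, she receives the good she wants exactly when her guess equals $\phi(0)$. Since $k\ge2$, the value $\phi(0)$ is uniform given $v_i$. So every action yields expected utility $1/P$. The profile is a BNE, and its welfare is $n/P$.
\end{proof}

\section{Conclusion}

Equilibria of simultaneous first-price auctions need little independence to approximate the interim LP. For sub-additive valuations, independence of pairs gives the same tight PoA as a product prior. For XOS valuations, at every level of independence, equilibria attain the best worst-case fraction of the LP that any allocation rule can attain.

We have not determined the exact PoA for XOS valuations against $\Opt$. It lies in $[8/5,\,2]$ for $k=2$ and in $[e/(e-1),\,1/\rho_k]$ in general, and we do not know whether some finite $k$ restores the value $e/(e-1)$. We do not claim that our constants for second-price and sequential auctions are tight.

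\begin{thebibliography}{99}\small

\bibitem{AW} S.~Abdallah and D.~Wajc. Price of ignorance in pairwise-independent prophet inequalities. arXiv:2612.01408, 2026.

\bibitem{BGP} I.~Benjamini, O.~Gurel-Gurevich and R.~Peled. On $K$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

\bibitem{BR} K.~Bhawalkar and T.~Roughgarden. Welfare guarantees for combinatorial auctions with item bidding. In \emph{SODA}, 2011.

\bibitem{CGLW} I.~Caragiannis, N.~Gravin, P.~Lu and Z.~Wang. Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching. In \emph{WINE}, 2021.

\bibitem{GSP} I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, M.~Kyropoulou, B.~Lucier, R.~Paes Leme and \'E.~Tardos. Bounding the inefficiency of outcomes in generalized second price auctions. \emph{Journal of Economic Theory}, 156, 2015.

\bibitem{CKS} G.~Christodoulou, A.~Kov\'acs and M.~Schapira. Bayesian combinatorial auctions. In \emph{ICALP}, 2008.

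\bibitem{CKST} G.~Christodoulou, A.~Kov\'acs, A.~Sgouritsa and B.~Tang. Tight bounds for the price of anarchy of simultaneous first price auctions. arXiv:1312.2371, 2013.

\bibitem{FFGL} M.~Feldman, H.~Fu, N.~Gravin and B.~Lucier. Simultaneous auctions are (almost) efficient. In \emph{STOC}, 2013. arXiv:1209.4703.

\bibitem{Fujii} K.~Fujii. The power of mediators: Price of anarchy and stability in Bayesian games with submodular social welfare. arXiv:2506.02655, 2025.

\bibitem{GW} N.~Gravin and Z.~Wang. On robustness to $k$-wise independence of optimal Bayesian mechanisms. arXiv:2409.08547, 2024.

\bibitem{HKMN} A.~Hassidim, H.~Kaplan, Y.~Mansour and N.~Nisan. Non-price equilibria in markets of discrete goods. In \emph{EC}, 2011.

\bibitem{KM} J.~Kulkarni and V.~Mirrokni. Robust price of anarchy bounds via LP and Fenchel duality. In \emph{SODA}, 2015.

\bibitem{Nguyen} Nguyen Kim Thang. Game efficiency through linear programming duality. arXiv:1708.06499, 2017.

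\bibitem{Prekopa} A.~Pr\'ekopa. Boole--Bonferroni inequalities and linear programming. \emph{Operations Research}, 36(1), 1988.

\bibitem{Rou15} T.~Roughgarden. The price of anarchy in games of incomplete information. \emph{ACM Transactions on Economics and Computation}, 3(1), 2015.

\bibitem{Shamir} A.~Shamir. How to share a secret. \emph{Communications of the ACM}, 22(11), 1979.

\bibitem{ST12} V.~Syrgkanis and \'E.~Tardos. Bayesian sequential auctions. In \emph{EC}, 2012. arXiv:1206.4771.

\bibitem{ST13} V.~Syrgkanis and \'E.~Tardos. Composable and efficient mechanisms. In \emph{STOC}, 2013.

\bibitem{Trivedi} S.~Trivedi, J.~Eisenstein, A.~Agarwal, I.~Gemp, M.~Kaisers and A.~Fisch. Price of anarchy of first-price auctions in agentic markets. arXiv:2610.20587, 2026.

\end{thebibliography}

\end{document}
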